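# The Simulation Cost of Guaranteeing That More Base Policies Never Hurt

Claude

*Autonomous unpublished manuscript*

***Abstract* -- Parallel rollout combines $m$ base policies into a policy that is at least as good as each of them, but adding a base policy can make it worse. We determine the cost of ruling this out for memoryless online planners that access a simulator and the base policies as black boxes, and that match every base policy at every state. Consider deterministic systems with horizon $H$ and fixed $m\ge3$. For deterministic planners, $\Theta(H^{m-1})$ simulator calls per decision are necessary and sufficient. Below this budget, one added policy can lower the value from 1 to nearly 0. The cost is also $\Theta(H^{m-1})$ for randomized planners that play only actions recommended by the base policies. That bound uses $m$ actions, and a fingerprinting code extends it to two actions up to logarithmic factors. In contrast, for randomized planners that may play any action the cost is $\Theta(mH^2)$. This saving requires giving up reward: if the planner must also match parallel rollout itself, the cost is $2^m$ up to polynomial factors, for $m\le H/4$.**

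## I. Introduction

The rollout method of Bertsekas and Castanon (1999) improves a heuristic policy for a Markov decision process (MDP) by simulating it online. Chang, Givan, and Chong (2004) extended the method to a set of base policies. They proved that their two schemes, *parallel rollout* and *policy switching*, do at least as well as every member of the set from every state. Guarantees of this form also underlie generalized policy improvement (Barreto *et al*., 2017) and learning from several oracle policies (Cheng *et al*., 2020; Hussing *et al*., 2024).

Chang *et al*. had a second aim, which was to spare the designer the choice of what to roll out. Their evidence was experimental: rolling out the whole set did about as well as the best single rollout. Quan *et al*. (2026) similarly report that pooling banks of policies did not hurt their switching method. For the choice to disappear completely, the planner must be *monotone*, meaning that no subset of the base policies gives a better result than the whole set. Parallel rollout is not monotone, even on the buffer management problem for which it was proposed. We ask whether the improvement theorem can be strengthened to monotonicity by some other planner, and at what cost.

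The answer depends sharply on what the planner is allowed to do. Table 1 gives the optimal number of simulator calls per decision. Parallel rollout with two actions makes $O(mH)$ calls on the same systems.

| | Plays only recommended actions | May play any action |
|---|---|---|
| Deterministic planner | $\Theta(H^{m-1})$ | $\Theta(H^{m-1})$ |
| Randomized planner | $\Theta(H^{m-1})$ | $\Theta(mH^2)$ |

Table 1: Cost of a memoryless planner that is monotone and matches each of $m\ge3$ base policies, on deterministic systems with horizon $H$. The constants in $\Theta(H^{m-1})$ depend on $m$. The lower left entry uses $m$ actions; with two actions its lower bound is $\Omega((H/\log H)^{m-1})$. The other entries hold with two actions.

In particular, no fixed depth of lookahead or nesting makes parallel rollout monotone for all $m$. The one cheap entry is attained by a new planner, which sometimes gives up reward on purpose. We show that this is unavoidable, because a monotone planner that keeps up with parallel rollout needs about $2^m$ calls. We also allow monotonicity to fail by a fixed $\varepsilon$. For planners that play recommended actions and $m\ge\lceil1/\varepsilon\rceil$, the optimal exponent of $H$ then lies between $\lceil1/\varepsilon\rceil-1$ and $\lceil1/\varepsilon\rceil$. Deterministic systems are special cases of stochastic and partially observable ones, so the lower bounds apply to those as well.

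We know of no earlier bounds for this question. The set-max policy of Zahavy *et al*. (2021) is monotone, but it commits to one base policy for a given initial distribution and does not match the base policies at later states. Closest in spirit are the exponential lower bounds for making a black-box algorithm monotone, due to Chawla *et al*. (2012) and Gergatsouli *et al*. (2020). Those bounds concern preserving the performance of a given algorithm, and Theorem 5 is of that kind. Our other lower bounds ask for no performance beyond that of the base policies. They combine the hidden-leaf argument of Kearns *et al*. (2002) with constructions in which monotonicity itself forces the planner to find the leaf. One of them uses the fingerprinting idea of Boneh and Shaw (1998), which Bun *et al*. (2014) turned into a lower-bound tool in differential privacy.

Section II defines the model. Section III constructs monotone planners, and Section IV proves the lower bounds. Section V gives the buffer management example, and Section VI concludes. The analysis of the fingerprinting code is in Appendix A.

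## II. Markov Decision Processes and Planners

A *system* has a horizon $H$, a finite ordered action set $U$, dynamics $x_{t+1}=f(x_t,u_t,w_t)$ with independent disturbances $w_t$, and rewards $r(x_t,u_t,w_t)\ge0$. The total reward along any trajectory is at most 1. The time is part of the state, and states at time $H$ are *terminal*. A system is *deterministic* if $f$ and $r$ do not depend on $w$.

For a Markov policy $\pi$, let $V^\pi(x)$ be its expected remaining reward from $x$. For a function $g$ on states, write

$$Q^g(x,u)=E_w\{r(x,u,w)+g(f(x,u,w))\}.$$

*Base policies* are named, deterministic Markov policies. For a nonempty finite set $\Pi$ of them, put $\psi_\Pi=\max_{\pi\in\Pi}V^\pi$. At state $x$, policy switching plays the action of a policy attaining $\psi_\Pi(x)$. Parallel rollout plays an action maximizing $Q^{\psi_\Pi}(x,u)$, with ties broken by the order of $U$. We denote its value by $V^{\rm pr}_\Pi$.

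A *planner* $A$ receives a state $x$ and a set $\Pi$, and returns an action. While deciding, it may call the simulator, which samples the reward and next state for a pair $(y,u)$. Here $y$ must be $x$ or a state returned earlier in the same decision. The planner may evaluate the policies in $\Pi$ at these states free of charge, and may toss coins. It has no other access to the system or the base policies, and it keeps nothing between decisions.

A planner therefore induces a Markov policy $A[\Pi]$, whose value we write as $V_\Pi$. Its *cost* $C=C(m,H)$ is the largest number of calls in one decision, over sets with $|\Pi|\le m$ and over the systems under consideration.

**Definition 1:** A planner is

- *improving* if $V_\Pi(x)\ge\psi_\Pi(x)$ for all $\Pi$ and $x$;
- *$\varepsilon$-monotone* if $V_\Pi(x)\ge V_{\Pi'}(x)-\varepsilon$ for all $\emptyset\ne\Pi'\subseteq\Pi$ and all $x$, and *monotone* if this holds with $\varepsilon=0$;
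- a *switching planner* if its action at $x$ always lies in $\{\pi(x):\pi\in\Pi\}$;
- *deterministic* if it tosses no coins.

With exact values, parallel rollout and policy switching are improving (Chang *et al*., 2004, Theorems 1 and 2). A switching planner has $V_{\{\pi\}}=V^\pi$, so a monotone switching planner is automatically improving.

As in the theorems of Chang *et al*., the guarantees are required at every state. Some such requirement is needed. A planner with memory that is judged only from its starting state can simply commit to the best base policy there.

## III. Monotone Planners

We use two standard facts, which are also the basis of the proofs of Chang *et al*. First, let $g$ vanish at terminal states, and let $\nu$ be a Markov policy. Backward induction gives, for $\eta\ge0$,

$$E_{u\sim\nu(x)}Q^g(x,u)\ge g(x)-\eta\ \text{ at all nonterminal }x\quad\Longrightarrow\quad V^\nu\ge g-H\eta. \tag{1}$$

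If $E_{u\sim\nu(x)}Q^g(x,u)=g(x)$ at all nonterminal $x$, then $V^\nu=g$. Second, if $g\ge V^\nu$ everywhere, then

$$E_{u\sim\nu(x)}Q^g(x,u)\ge V^\nu(x). \tag{2}$$

### A. Nested Policy Switching

The direct approach nests the simulation, as Yan *et al*. (2004) did for rollout. Let $A[\{\pi\}]=\pi$. For $|\Pi|\ge2$, let $A[\Pi]$ be policy switching among the *candidates* $A[\Pi\setminus\{\pi\}]$, $\pi\in\Pi$.

**Theorem 1:** *On deterministic systems, this is a deterministic, monotone switching planner of cost at most $m!\,(H+1)^{m-1}$. On general systems, for $0<\varepsilon<1$, a sampled version is an $\varepsilon$-monotone switching planner of cost $(mH/\varepsilon)^{O(m)}$.*

**Proof:** Let $g$ be the maximum of the candidates' value functions. By (1) and (2), $V_\Pi\ge g$. Deleting policies one at a time gives monotonicity. One trajectory determines the value and first action of a candidate. The cost $c_s$ for $s$ policies thus satisfies $c_1=0$ and $c_s\le sH(c_{s-1}+1)$, which gives the stated bound.

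In a general system, simulate each candidate $M$ times, select the largest sample mean, and draw a fresh action from the selected candidate. By Hoeffding's maximal inequality, the expected value of that candidate is at least $g(x)-\eta$, where $\eta=\sqrt{2\ln(2m)/M}$. Take the least $M$ with $\eta\le\varepsilon/(mH)$. By (1) and (2), each deletion raises the value by at most $\varepsilon/m$. The cost satisfies $c_s+1\le(sMH+1)(c_{s-1}+1)$. **Q.E.D.**

### B. Attaining a Prescribed Value by "Anchoring"

The function $\psi_\Pi$ is monotone in $\Pi$. Parallel rollout fails to be monotone because it exceeds $\psi_\Pi$ by an uncontrolled amount. We control this excess by using a second policy, the *anchor*.

**Lemma 1:** *Let $\Phi$ vanish at terminal states. Let $\alpha$ and $\mu$ be deterministic policies, with $Q^\Phi(x,\alpha(x))\ge\Phi(x)$ at every nonterminal $x$. Define $G=0$ at terminal states, and elsewhere*

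$$G(x)=\max\{\Phi(x),\,Q^G(x,\mu(x))\}. \tag{3}$$

*Then $G$ is exactly the value function of a randomized Markov policy that plays only $\alpha(x)$ or $\mu(x)$ at $x$.*

**Proof:** If $Q^G(x,\mu(x))\ge\Phi(x)$, play $\mu(x)$. Otherwise, since $G\ge\Phi$,

$$Q^G(x,\mu(x))<\Phi(x)\le Q^\Phi(x,\alpha(x))\le Q^G(x,\alpha(x)).$$

In this case play $\alpha(x)$ with probability

$$\frac{\Phi(x)-Q^G(x,\mu(x))}{Q^G(x,\alpha(x))-Q^G(x,\mu(x))},$$

and play $\mu(x)$ with the remaining probability. In both cases the mean of $Q^G(x,u)$ is $G(x)$. **Q.E.D.**

The function $G$ is the Snell envelope of $\Phi$ under $\mu$ (Snell, 1952). In a deterministic system, $G(x)$ is the maximum, over states $y$ on the $\mu$-trajectory from $x$, of $\Phi(y)$ plus the reward collected before $y$. One decision therefore needs $\alpha(x)$, at most $2H+1$ values of $\Phi$, and $2H$ further calls.

**Theorem 2:** *On deterministic systems there are randomized planners with the following properties.*

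*(a) Improving and monotone, with cost $O(mH^2)$.*

*(b) Monotone and satisfying $V_\Pi\ge V^{\rm pr}_\Pi$, with cost $O(2^m m|U|H^3)$.*

*(c) Switching and $\varepsilon$-monotone, with cost $O(m^{K-1}H^K)$, where $0<\varepsilon<1$ and $K=\lceil1/\varepsilon\rceil$.*

**Proof:** (a) Let $\mu$ always play the first action of $U$. Let $\Phi=\psi_\Pi$, and let $\alpha$ be policy switching. By (2), Lemma 1 applies, and it gives $V_\Pi=G\ge\psi_\Pi$. The anchor does not depend on $\Pi$, and (3) is monotone in $\Phi$, so the planner is monotone. A value of $\Phi$ costs at most $mH$ calls.

(b) Use the same anchor with $\Phi=\max_{\emptyset\ne\Pi'\subseteq\Pi}V^{\rm pr}_{\Pi'}$. Let $\alpha$ be policy switching among these parallel rollout policies. The argument of (a) applies, and a value of $\Phi$ costs $O(2^m m|U|H^2)$ calls.

(c) Put $W_0=0$. For $j\ge1$, let $W_j(x)$ be the largest reward obtainable from $x$ by dividing the remaining time into at most $j$ intervals and following one member of $\Pi$ in each. Set

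$$\Phi_\Pi=\max_{j\ge0}\,(W_j-j\varepsilon).$$

Let $\alpha(x)$ be the first action of a maximizing schedule, or any recommended action if $j=0$ is a maximizer. The rest of that schedule is available at the next state, and rewards are nonnegative. Hence the hypothesis of Lemma 1 holds. Take as anchor the member of $\Pi$ with the first name, so that the result is a switching planner.

Suppose $G(x)$ is attained by following the anchor to $y$, and that $\Phi_\Pi(y)=W_j(y)-j\varepsilon$. Following the anchor uses one more interval, so

$$G(x)\le W_{j+1}(x)-j\varepsilon\le\Phi_\Pi(x)+\varepsilon.$$

For $\Pi'\subseteq\Pi$ we obtain $V_\Pi\ge\Phi_\Pi\ge\Phi_{\Pi'}\ge V_{\Pi'}-\varepsilon$. Since $W_j\le1$, only $j\le K-1$ matters in $\Phi_\Pi$. Enumerating these schedules costs $O((mH)^{K-1})$ calls. **Q.E.D.**

The planner in (a) has a stronger property: replacing a base policy by one that is better at every state never hurts either. With exact expectations, its guarantees hold in stochastic systems by the same proof.

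## IV. Lower Bounds

### A. Tree Systems

Throughout this section $H\ge16$, $n=\lfloor H/4\rfloor$, and $L=H-n$. In a *tree system*, the states are the words over $U$ of length at most $H$, and each action appends a letter. The only reward is paid on the last step, and is a function $R$ of the complete word. The first $n$ letters of a complete word are its *head*, and the last $L$ are its *tail*. The empty word is the *root*.

A run of a planner *touches* the words it visits and the words returned by the simulator. It touches at most $N=H(C+2)$ words. Apart from the starting word, no word is touched before its parent.

**Lemma 2:** *Fix the base policies and a reward function $R_0$. Let $Y$ be a random set of heads with $P(y\in Y)\le\rho$ for every head $y$. Let $R_Y$ agree with $R_0$ on all words whose head is outside $Y$. Then a planner of cost $C$, run from the root under $R_Y$, plays a head in $Y$ with probability at most $(C+1)\rho$.*

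**Proof:** Fix the planner's coins, and consider its first $n$ decisions under $R_0$. To see the reward of a word with head $y$, it must make $L$ calls at words beginning with $y$. It therefore sees rewards for at most $nC/L\le C$ heads. Adding the head it plays gives at most $C+1$ heads, which do not depend on $Y$. If $Y$ contains none of them, the first $n$ decisions are the same under $R_Y$, and the head played is outside $Y$. A union bound finishes the proof. **Q.E.D.**

### B. Deterministic Planners

We hide a leaf behind $m-1$ turns. Improvement makes the planner travel from each turn to the next, and monotonicity makes it take the turn. Each base policy holds a password, so the planner cannot imitate a policy that it was not given.

**Theorem 3:** *Let $2\le m\le n+1$. Let $A$ be a deterministic planner that is improving on two-action deterministic systems and has*

$$C+1<\tfrac12\binom{n}{m-1}.$$

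*For every $\delta\in(0,1)$, there are such a system, a state $x$, a set $\Pi$ of at most $m$ policies, and $\pi\in\Pi$ with*

$$V_{\Pi\setminus\{\pi\}}(x)=1\quad\text{and}\quad V_\Pi(x)\le\delta. \tag{4}$$

**Proof:** Suppose (4) never occurs. Let $U=\{0,1\}$ and $k=m-1$. For a head $y$, let $|y|$ be its number of ones. Let $\operatorname{last}(y)$ be the position of its last one, or 0 if it has none.

Draw passwords $p_0,\dots,p_k\in\{0,1\}^L$ and a head $y^*$ with $|y^*|=k$, uniformly and independently. A word with head $y$ and tail $z$ pays

$$R(yz)=\begin{cases}1&\text{if }y=y^*,\\ \delta/(1+\operatorname{last}(y))&\text{if }y\ne y^*,\ |y|\le k,\text{ and }z=p_{|y|},\\ 0&\text{otherwise.}\end{cases}$$

For $0\le j\le k$, the policy $\pi_j$ plays 1 in the head exactly when the current word has fewer than $j$ ones. In the tail it plays the letters of $p_j$. Put $\Pi_j=\{\pi_j,\dots,\pi_k\}$.

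Let $t_1<\dots<t_k$ be the positions of the ones in $y^*$, and put $t_0=0$. Let $x_0$ be the root. For $j\ge1$, let $x_j$ be the prefix of $y^*$ of length $t_j-1$.

We first show that the missing passwords are rarely found. For $1\le j<k$, let $E_j$ be the event that the run of $A[\Pi_j]$ from $x_j$ touches a complete word with tail in $\{p_0,\dots,p_{j-1}\}$. Compare it with the run in the system where all words with $|y|<j$ pay zero. That run is independent of $p_0,\dots,p_{j-1}$, and the two runs agree until such a word is touched. Hence $P(E_j)\le Nj2^{-L}$. The hypothesis gives $N\le H2^{n-1}$, so

$$\sum_jP(E_j)\le Hn^2\,2^{n-2-L}\le H^3\,2^{-H/2}/64\le\tfrac14.$$

Suppose no $E_j$ occurs. We show by downward induction that $V_{\Pi_j}(x_j)=1$. For $j=k$, the policy $\pi_k$ completes $x_k$ to $y^*$, and $A$ is improving.

Now let $j<k$. Let $y^j$ be $y^*$ with only its first $j$ ones retained. From $x_j$, the policy $\pi_j$ produces $y^jp_j$ and earns $\delta/(1+t_j)$. The word produced by $A[\Pi_j]$ earns at least this much. If its head $y$ is not $y^*$, then $\operatorname{last}(y)\le t_j$. Also $|y|\ge j$, because the reward is positive and no missing password is used. Since $y$ extends $x_j$, these two conditions force $y=y^j$.

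Both $y^j$ and $y^*$ extend $x_{j+1}$, so the run passes through $x_{j+1}$. Thus $V_{\Pi_j}(x_j)=V_{\Pi_j}(x_{j+1})$. By induction $V_{\Pi_{j+1}}(x_{j+1})=1$. As (4) does not occur, $V_{\Pi_j}(x_{j+1})>\delta$. This value is the reward of a single word, so it equals 1.

Taking $j=0$, we see that $A[\Pi_0]$ plays $y^*$ from the root with probability at least $3/4$. Lemma 2, applied for each choice of passwords, bounds this probability by $(C+1)/\binom nk<1/2$. This is a contradiction. **Q.E.D.**

Thus a deterministic improving planner whose cost is $O(H^d)$ for each fixed $m$ suffers the collapse (4) with at most $d+2$ base policies, once $H$ is large. For parallel rollout, three policies suffice.

### C. Randomized Switching Planners

A randomized planner can escape the preceding argument by giving up reward, as in Lemma 1. We next construct systems in which a switching planner cannot escape, because every move it makes identifies a policy that it would be better off without.

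**Theorem 4:** *Let $m\ge2$, $\varepsilon\ge0$, and $\gamma=1-(m-1)\varepsilon>0$. Let $A$ be a possibly randomized switching planner.*

*(a) If $A$ is $\varepsilon$-monotone on deterministic systems with $m$ actions, then*

$$C+1\ge\frac{\gamma}{m}\binom{n}{m-1}.$$

*(b) If $A$ is $\varepsilon$-monotone on deterministic systems with two actions, then $C=\Omega((H/\log H)^{m-1})$ for fixed $m$ and $\varepsilon$.*

**Proof:** Put $k=m-1$ and $[m]=\{1,\dots,m\}$. We identify a subset of $[m]$ with the corresponding subset of the base policies $\pi_1,\dots,\pi_m$.

In both parts, the head begins with $B=\lfloor n/\ell\rfloor$ blocks of length $\ell$. Block $b$ has a *signature* $T_b\subseteq[m]$, determined by the word up to the end of that block. We specify $\ell$, the policies, and the signatures below. We may assume $B\ge k$.

Draw $\theta=(t_1<\dots<t_k)$ uniformly among the $k$-subsets of $\{1,\dots,B\}$. A head *wins* if, for each $j$, the signature $T_{t_j}$ is nonempty and its least element belongs to no later signature. A word pays 1 if its head wins, and 0 otherwise.

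If a given head wins, each $t_j$ is the last block whose signature contains some particular index. There are at most $m$ such blocks, so the head wins for at most $\binom mk=m$ choices of $\theta$. The policies and signatures will not depend on $\theta$. Lemma 2 therefore gives

$$E\,V_{[m]}(\text{root})\le(C+1)\,m\Big/\binom Bk. \tag{5}$$

For a bound in the other direction, define a *hybrid run* with stages $0,\dots,k$. Put $S_0=[m]$ and $t_0=0$. Stage $j$ runs $A[S_j]$ from the end of block $t_j$ to the end of block $t_{j+1}$. The last stage continues to the horizon. Between stages, set

$$S_{j+1}=S_j\setminus\{\min T_{t_{j+1}}\},$$

deleting nothing if the signature is empty. Every $S_j$ is nonempty, since there are at most $m-1$ deletions.

Let $J_j$ be the expected reward of following stages $0,\dots,j-1$ and then using $A[S_j]$ to the horizon. Applying $\varepsilon$-monotonicity at the state where stage $j$ ends gives $J_j\ge J_{j+1}-\varepsilon$. Hence, in every system of this form,

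$$V_{[m]}(\text{root})\ge P(\text{the hybrid run wins})-k\varepsilon. \tag{6}$$

Call the hybrid run *traced* if, for each $j$, every block played in stage $j$ has a nonempty signature contained in $S_j$. A traced run wins. Indeed, $\min T_{t_j}$ lies outside $S_j$, and all later signatures lie inside $S_j$.

(a) Take $U=[m]$ and $\ell=1$. Let $\pi_i$ always play $i$, and let the signature of the letter $i$ be $\{i\}$. Since $A$ is a switching planner, the hybrid run is always traced. Now (5) and (6) give the claim.

(b) Take $U=\{-1,+1\}$. A *junction* is a word of length $b\ell$ with $0\le b<B$. For every junction $v$, draw independent uniform codewords $z^v_1,\dots,z^v_m\in\{-1,+1\}^\ell$. At position $p$ of the block following $v$, the policy $\pi_i$ plays $z^v_{i,p}$. After the last block, all policies play $+1$.

For a block $y$ following $v$ and a nonempty $I\subseteq[m]$, define

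$$c^v_I(y)=\frac1\ell\sum_{p=1}^{\ell}y_p\prod_{i\in I}z^v_{i,p}. \tag{7}$$

Put $\tau=2^{-m}$. The signature of the block is the union of all $I$ with $c^v_I(y)\ge\tau$.

By Lemma 3 in Appendix A, the hybrid run fails to be traced with probability at most $2^{3m+2}N^2e^{-\ell\tau^2/2}$. This is at most $\gamma/2$ for

$$\ell=\left\lceil2\cdot4^m\ln(2^{3m+3}N^2/\gamma)\right\rceil.$$

We may assume $C\le H^{m-1}$, and then $\ell=O(\log H)$. Averaging (5) and (6) over the codewords gives

$$C+1\ge\frac{\gamma}{2m}\binom{\lfloor n/\ell\rfloor}{m-1},$$

which proves the claim. **Q.E.D.**

For $0<\varepsilon<1$, we may apply the theorem with $K=\lceil1/\varepsilon\rceil$ policies. Together with Theorem 2(c), this shows that for fixed $m\ge K$ the optimal cost of $\varepsilon$-monotone switching on deterministic systems is $\Omega(H^{K-1})$ and $O(H^K)$.

### D. Planners That Keep Up with Parallel Rollout

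The next bound allows both randomization and arbitrary actions. It matches Theorem 2(b) up to polynomial factors.

**Theorem 5:** *Let $m\le n$ and $0\le\varepsilon<1/2$. Suppose that, on two-action deterministic systems, $A$ is $\varepsilon$-monotone and satisfies $V_\Pi\ge V^{\rm pr}_\Pi-\varepsilon$ for all $\Pi$. Then*

$$C+1\ge(1-2\varepsilon)(2^m-1).$$

**Proof:** Let $U=\{0,1\}$ and $\delta\in(0,1)$. Let $e_1,\dots,e_n$ be distinct tails. For $i\le m$, the policy $\pi_i$ plays zeros in the head and $e_i$ in the tail. Set

$$R_0(yz)=\delta\,\frac{1+\operatorname{last}(y)}{n+1}\quad\text{if }y=0^n\text{ or }z=e_{\operatorname{last}(y)},$$

and set $R_0(yz)=0$ otherwise.

We claim that parallel rollout of a nonempty $S\subseteq[m]$ plays the indicator word $1_S$ as its head. Suppose it has done so before position $i$. Let $h$ be the largest element of $S$ below $i$, or 0 if there is none. Action 0 has $Q^{\psi_S}$-value $\delta(1+h)/(n+1)$. Action 1 has value $\delta(1+i)/(n+1)$ if $i\in S$, and value 0 otherwise. The claim follows, and no ties arise.

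Now draw a uniform nonempty $S^*\subseteq[m]$, and raise the reward to 1 on all words with head $1_{S^*}$. At a proper prefix of this head, the change can only raise the value of the action that continues along it, and it leaves the other action's value unchanged. Hence $V^{\rm pr}_{S^*}(\text{root})=1$.

The two hypotheses give $V_{[m]}(\text{root})\ge1-2\varepsilon$. By Lemma 2, the average of this value is at most $\delta+(C+1)/(2^m-1)$. Let $\delta\to0$. **Q.E.D.**

This proof uses its hypotheses only at the root, and Lemma 2 counts only the total number of calls. Theorem 5 therefore also holds for planners with memory that are judged only from the starting state.

### E. Arbitrary Planners

Finally, we show that the cost in Theorem 2(a) is optimal.

**Theorem 6:** *Let $H$ be sufficiently large and $3\le m\le2^{H/8}$. A planner that is improving and $\frac14$-monotone on two-action deterministic systems has cost $\Omega(mH^2)$, with an absolute constant.*

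**Proof:** Let $U=\{0,1\}$. Write a complete word as $bygz$, with parts of lengths $1$, $n$, $n$, and $L'=H-2n-1$. Fix $d=\lfloor(m-1)/2\rfloor$ distinct *tags* in $\{0,1\}^n$. For each tag $g$ and bit $a$, let $\pi_{g,a}$ play the letters of the word $0\,a^n\,g\,0^{L'}$, regardless of earlier actions. Let $\Pi'$ consist of these $2d$ policies.

When all rewards are zero, $A[\Pi']$ plays some first letter $\beta$ with probability at least $1/2$. Draw a uniform password $z^*\in\{0,1\}^{L'}$. Let $\sigma$ play the letters of $(1-\beta)\,0^{2n}z^*$, and put $\Pi=\Pi'\cup\{\sigma\}$.

Let $R_1$ pay $1/8$ on the word of $\sigma$, and zero elsewhere. Independently draw a uniform $t\in\{1,\dots,n-1\}$ and a uniform tag $g^*$. Let $R_2$ agree with $R_1$, except that it pays 1 when

$$b=\beta,\qquad y_t\ne y_{t+1}=\dots=y_n,\qquad g=g^*. \tag{8}$$

A fixed prefix $byg$ satisfies (8) for at most one pair $(t,g^*)$. A decision at the root sees rewards for at most $C/L'$ such prefixes, and for at most $C$ words. Put

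$$\eta_1=\frac{C}{L'(n-1)d},\qquad\eta_2=C\,2^{-L'}.$$

For large $H$ we have $\eta_2\le\eta_1$.

Couple the first decision of $A[\Pi']$ under $R_2$ with its first decision under zero rewards, as in Lemma 2. They differ with probability at most $\eta_1+\eta_2$. After playing $\beta$, the planner reaches some word $\beta y_1\cdots y_t$. From there $\pi_{g^*,1-y_t}$ earns 1, and so does any improving planner. Thus, under $R_2$,

$$E\,V_{\Pi'}(\text{root})\ge\tfrac12-2\eta_1.$$

Under $R_1$, the policy $A[\Pi]$ must match $\sigma$, so it plays $1-\beta$ with probability one. Its first decision changes under $R_2$ with probability at most $\eta_1$. Thus, under $R_2$,

$$E\,V_\Pi(\text{root})\le\tfrac18+\eta_1.$$

Now $\frac14$-monotonicity gives $\eta_1\ge1/24$, that is, $C\ge L'(n-1)d/24$. **Q.E.D.**

Theorems 1, 2(a), 3, 4, and 6 together establish Table 1.

## V. Example Problem

The tree systems above are built to defeat every planner in a class. For parallel rollout itself, monotonicity already fails in a small instance of the buffer management problem of Chang *et al*. (2004).

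In that problem, packets arrive in each time slot, the controller drops some, and one packet is served. If any packets are present, the controller keeps $q\ge1$ of them, up to the buffer size, and earns $1-\lambda q$. A slot with no packets earns nothing. The base policy *buffer-$k$* keeps as many packets as possible, up to $k$.

Take buffer size 3, $\lambda=1/4$, an initially empty buffer, and five slots with known arrivals $3,0,0,3,3$. We count reward in units of $1/4$, so keeping $q$ packets earns $4-q$.

| Packets kept in the first slot | Then buffer-1 | Then buffer-2 | Then buffer-3 |
|---|---|---|---|
| 1 | 9 | 7 | 5 |
| 2 | 11 | 9 | 7 |
| 3 | 10 | 10 | 8 |

Table 2: Total reward of each first action followed by each base policy.

Rollout of buffer-3 alone consults the last column and keeps three packets. In the following slots it keeps $2,1,1,1$ packets, for a total of $1+2+3+3+3=12$. Parallel rollout of all three policies selects the largest entry of the table and keeps two packets. Its server is idle in the third slot, and its total is $2+3+0+3+3=11$. The loss involves no ties, sampling error, or truncation of the horizon.

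## VI. Conclusion

We asked how much it costs to strengthen the guarantee of parallel rollout from "no worse than any base policy" to "no worse than with any subset of the base policies". For memoryless planners on deterministic systems, each further base policy costs another factor of $H$ if the planner is deterministic or plays only recommended actions. Randomizing against a fixed anchor reduces the cost to $\Theta(mH^2)$. Retaining the performance of parallel rollout as well requires, in the worst case, about as much work as trying every subset.

We have not determined the exact exponent for $\varepsilon$-monotone switching, where our bounds differ by one. Nor have we determined whether the logarithms in Theorem 4(b) are needed. In stochastic systems, anchoring requires solving the optimal stopping problem (3) by simulation, for which see Goldberg and Chen (2018). We have not analyzed the resulting cost.

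## APPENDIX A: Analysis of the Fingerprinting Code

We use the notation of Theorem 4(b). Where all base policies agree, a switching planner must play their common action. This is the *marking assumption* of Boneh and Shaw (1998). Two further points need care here. The planner can probe the signatures through the simulator, and earlier stages of the hybrid run choose where later stages begin.

**Lemma 3:** *For every $\theta$, the probability over the codewords and the planner's coins that the hybrid run is not traced is at most $2^{3m+2}N^2e^{-\ell\tau^2/2}$.*

**Proof:** Write $\kappa=e^{-\ell\tau^2/2}$.

*Step 1: signatures are nonempty.* Call a junction *poor* if its $m$ codewords all agree at fewer than $\tau\ell$ positions. They agree at each position independently with probability $2\tau$. By Hoeffding's inequality, a fixed junction is poor with probability at most $e^{-2\ell\tau^2}\le\kappa$.

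For signs $z_1,\dots,z_m$,

$$\sum_{|I|\text{ odd}}\ \prod_{i\in I}z_i=\frac12\Big(\prod_i(1+z_i)-\prod_i(1-z_i)\Big).$$

This equals $2^{m-1}z_1$ if the signs all agree, and zero otherwise.

Let $y$ be a block played after $v$ by a switching planner. It equals the common letter wherever the codewords agree. The average of $c^v_I(y)$ over the $2^{m-1}$ sets of odd size is therefore the fraction of positions at which the codewords agree. If $v$ is not poor, some $c^v_I(y)$ is at least $\tau$, and the signature is nonempty.

*Step 2: from a fixed junction, absent policies are rarely implicated.* Fix a junction $v$, and let $Z_v$ denote the codewords at $v$ and at all junctions extending $v$. The reward of a word extending $v$ is determined by its signatures after $v$ and by the *status* of $v$. The status either records that the winning condition has already failed, or lists the indices barred from later signatures. There are at most $2^m+1$ statuses.

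Fix a nonempty $S\subseteq[m]$ and a status $\xi$. Run $A[S]$ from $v$, with rewards computed as if $v$ had status $\xi$. Let $q(v,S,\xi)$ be the probability, over the coins alone, that this run plays a block whose signature is not contained in $S$. It is a function of $Z_v$. We claim that

$$E\,q(v,S,\xi)\le2^mN\kappa. \tag{9}$$

Consider the *blind* system, in which signatures after $v$ are computed using only the sets $I\subseteq S$. The run in the blind system depends only on the coins and on the codewords with indices in $S$. Condition on these. The run then touches a fixed list of at most $N$ words $v'y$, where $v'$ is a junction equal to or extending $v$, and $y$ is a full block.

For each such word and each $I\not\subseteq S$, the quantity $c^{v'}_I(y)$ in (7) is an average of $\ell$ independent uniform signs. By Hoeffding's inequality, it reaches $\tau$ with probability at most $\kappa$. So, except with probability $2^mN\kappa$, the blind and true signatures agree on all touched blocks.

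The reward of a touched complete word depends only on $\xi$ and on touched blocks. When the signatures agree, the blind and true runs therefore coincide, and every signature played lies in $S$. This proves (9).

*Step 3: adaptively chosen junctions.* Define

$$D(v)=\mathbf 1\{v\text{ is poor}\}+\sum_{S,\xi}q(v,S,\xi).$$

This is a function of $Z_v$. By Steps 1 and 2, for each fixed $v$,

$$E\,D(v)\le\kappa+2^m(2^m+1)\,2^mN\kappa\le2^{3m+2}N\kappa.$$

Each stage that contains a block begins at a touched junction, and these junctions are distinct. Condition on all codewords and on the hybrid run up to the beginning of such a stage, at $v$. The stage uses fresh coins. It therefore plays a signature outside its set $S_j$ with probability at most $\sum_{S,\xi}q(v,S,\xi)$. An empty signature can be played only after a touched junction that is poor. Consequently,

$$P(\text{not traced})\le E\sum_{v\text{ touched}}D(v),$$

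where the sum is over junctions.

When the hybrid run first touches a junction $v$, it has touched no proper extension of $v$. No policy evaluation, reward, or deletion up to that moment has depended on $Z_v$. Given the run so far, $Z_v$ thus still has its original distribution. Each successive touched junction contributes at most $2^{3m+2}N\kappa$ in expectation, and there are at most $N$ of them. **Q.E.D.**
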